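# Convex polynomials and tensor steps: trading gradients for rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For odd $m$ and sufficient regularization, an unconstrained step of the $m$-th regularization method consists in minimizing a convex polynomial. We ask how many sequential rounds a randomized method needs to minimize a convex polynomial of fixed even degree $d\ge4$ over $\mathbb R^n$, when it can evaluate $B$ exact values and gradients per round. For $B=n^\kappa$ with $1\le\kappa\le d-1$ and relative accuracy $n^{-d}$, we prove that the optimal exponent of $n$ lies within $2/(3d)$ of $(1-\kappa/d)/3$.

We obtain sharper upper bounds for $B=n$. For every $\delta>0$, a total of $O(n^{1+\delta})$ gradients in $O(n^{(d-2)/(3d-2)+\delta})$ rounds suffices per digit of accuracy. For quartics, full use of the $n$ gradients of each round lowers the exponent from $1/5$ to $2/11$. Only oracle calls are counted, and the methods that go below the exponent $(d-2)/(3d-2)$ need exponential time between calls. The upper bounds rest on a new inequality: the Hessian of a convex polynomial of fixed degree at a Gaussian point has nearly the same operator norm as its mean.

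## 1 Introduction

Baes [Bae09] showed that estimate sequences accelerate regularization methods of every order $m$. Each iteration of his scheme minimizes a model
$$f(x)+f'(x)[h]+\dots+\frac1{m!}f^{(m)}(x)[h,\dots,h]+\frac{N}{(m+1)!}\|h\|^{m+1},$$
and he left the difficulty of this subproblem open. Nesterov [Nes21a] proved that the model of a convex $f$ is convex once $N$ is at least $m$ times the Lipschitz constant of $f^{(m)}$, and he solved the case $m=3$. For odd $m\ge5$, the model is a convex polynomial with little usable structure.

Slot, Steurer, and Wiedmer [SSW25] minimize such polynomials in polynomial time with the ellipsoid method. Cutting-plane methods [NY83, Vai96] need about $n$ sequential gradient evaluations per digit of accuracy. To our knowledge, no polynomially better bound on the number of sequential steps has been published for general convex polynomials, short of interpolating all the coefficients. More is known under additional structure. Bullins [Bul18] reaches the exponent $1/5$ for structured quartics. For $\ell_d$-regression, about $n^{(d-2)/(3d-2)}$ linear systems suffice, by Jambulapati, Liu, and Sidford [JLS22], following [AKPS19].

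We allow a method to evaluate $B$ gradients simultaneously, as in the parallel model of Nemirovski [Nem94]. This model suits tensor methods, because a Hessian of a polynomial costs $O(n)$ simultaneous gradients and a $q$-th differential costs $O(n^{q-1})$. For general convex functions, the known bounds on the number of rounds barely depend on which power of $n$ the batch size is [Nem94, BJL+19]. We show that convex polynomials behave differently. For unconstrained problems of fixed even degree $d\ge4$ and an exact oracle, we prove three things.

First, the exponent of the number of rounds decreases essentially linearly with $\log B/\log n$. We determine it up to $\pm2/(3d)$ for all batch sizes between $n$ and $n^{d-1}$.

Second, the exponent known for $\ell_d$-regression holds for every convex polynomial, and it takes only $O(n^\delta)$ Hessians per digit. The total work is then $O(n^{1+\delta})$ gradients per digit. This is close to optimal, since even quadratics require about $n$ gradients [BHSW20].

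Third, that exponent is not the limit for batches of size $n$: quartics need only $O(n^{2/11+\delta})$ rounds per digit.

Section 2 states these results precisely. Section 3 proves the inequality on random Hessians, and Section 4 uses it to choose a prox-function. Section 5 presents the scheme with few Hessians, Section 6 the schemes that exploit full batches, and Section 7 the lower bound. Elementary inequalities are collected in the Appendix.

## 2 The model and the main results

Fix an even $d\ge4$. Let $\mathcal P(n,d)$ be the set of convex polynomials $f$ on $\mathbb R^n$ of degree at most $d$ that have a global minimizer in the Euclidean unit ball and satisfy $|f(x)-f(0)|\le1$ on that ball. Any convex polynomial with a minimizer can be rescaled into this class. We write $f^*$ for the minimum.

An *oracle call* at $x\in\mathbb R^n$ returns $f(x)$ and $f'(x)$ exactly. In a *round*, a method chooses at most $B$ points and then receives the answers. Computations between rounds are free.

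The restriction of $f$ or $f'$ to an affine space of bounded dimension can be interpolated from $O(1)$ calls. Hence minimizing $f$ on such a space costs $O(1)$ calls, and $f^{(q)}(x)$ costs $O(n^{q-1})$ simultaneous calls.

**Theorem 2.1** *Fix $\delta,\beta>0$, and let $0<\epsilon\le1/2$ and $\gamma:=(d-2)/(3d-2)$. There are randomized methods that, for every $f\in\mathcal P(n,d)$, find $x$ with $f(x)-f^*\le\epsilon$ with probability at least $1-n^{-\beta}\ln(1/\epsilon)$, at the following costs.*

1. *$O(n^\delta\ln(1/\epsilon))$ Hessians and $O(n^{\gamma+\delta}\ln(1/\epsilon))$ further oracle calls. For $B=n$, this gives $O(n^{1+\delta}\ln(1/\epsilon))$ calls in $O(n^{\gamma+\delta}\ln(1/\epsilon))$ rounds.*
2. *$O\big(n^\delta(n^{d-1}/B)^{1/(3d-9)}\ln(1/\epsilon)\big)$ rounds, if $n^2\le B\le n^{d-1}$.*
3. *$O\big(n^\delta(n^{d-1}/B)^{1/(3d-1)}\ln(1/\epsilon)\big)$ rounds, if $n^{d-3}\le B\le n^{d-1}$.*

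*The hidden constants depend only on $d$, $\delta$, and $\beta$.*

**Theorem 2.2** *There is a constant $c>0$, depending only on $d$, with the following property. Suppose that a randomized method uses $T$ rounds, where $1\le T\le c\,(n^{d-2}/B)^{1/(3d)}$. Then on some $f\in\mathcal P(n,d)$, its error exceeds $n^{-d}$ with probability at least $3/4$.*

**Corollary 2.3** *Let $1\le\kappa\le d-1$, and let $T_n$ be the least number of rounds of size $n^\kappa$ that guarantees the accuracy $n^{-d}$ on $\mathcal P(n,d)$ with probability $2/3$. Every limit point of $\ln T_n/\ln n$ lies within $2/(3d)$ of $(1-\kappa/d)/3$.*

**Proof**
Theorem 2.2 gives the lower bound $(d-2-\kappa)/(3d)$. The upper bound $(d+2-\kappa)/(3d)$ follows from item 1 when $\kappa\le2$, since $\gamma<1/3$. It follows from item 2 when $\kappa\ge2$. ■

Throughout, $\xi$ is a standard Gaussian vector and $H[u]:=\langle Hu,u\rangle$. Matrix norms are operator norms unless marked otherwise. We write
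$$D_x(h):=f(x+h)-f(x)-\langle f'(x),h\rangle,\qquad \|h\|_\Sigma^2:=\Sigma^{-1}[h].$$
The notation $a\lesssim b$ hides constants that depend only on fixed parameters such as $d,\delta,\beta$. *With high probability* means with failure probability at most $n^{-\beta}$, for any $\beta$ fixed in advance.

In proving Theorem 2.1, we may take $\delta$ small and lose factors $n^{O(\delta)}$. We may also take $n$ larger than any constant, since otherwise $f$ can be interpolated from $O(1)$ calls.

## 3 The Hessian of a convex polynomial at a random point

In this section, $P$ is a convex polynomial of degree at most $d$, $H:=P''(\xi)$, and $M:=\mathbb EH$. A positive semidefinite polynomial matrix can be $n$ times larger than its mean, as $\xi\xi^T$ shows. We prove that this cannot happen for a Hessian.

**Lemma 3.1** *For every $n\times n$ matrix $A$,*
$$\mathbb E\,H[A\xi]\lesssim\ln n\cdot\operatorname{tr}\Big(M\big(AA^T+A^TA+\tfrac1n\|A\|_F^2I\big)\Big).$$

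**Proof**
Write $A=S+K$ with $S$ symmetric and $K$ skew-symmetric. Since $S^2+KK^T=(AA^T+A^TA)/2$, we can treat the two parts separately.

The function $t\mapsto\mathbb EP(e^{tK}\xi)$ is constant. Differentiating twice and integrating by parts gives
$$\mathbb EH[K\xi]=-\mathbb E\langle P'(\xi),K^2\xi\rangle=\operatorname{tr}(MKK^T).$$

Next, let $\Pi$ be an orthogonal projector, and let $R=\Pi R\Pi$ be symmetric with $\|R\|\le1$. By Lemma 9.1(a),
$$H[R\xi]\lesssim P(\xi+R\xi)+P(\xi-R\xi)-2P(\xi).$$
As $(I\pm R)^2\preceq I+3\Pi$, Lemmas 9.1(d) and 9.2 give
$$\mathbb EH[R\xi]\lesssim\psi(2)-\psi(1)\lesssim\operatorname{tr}(M\Pi),\tag{1}$$
where $\psi$ is the function defined in Lemma 9.2.

Assume $S\ne0$, and put $\sigma_l:=2^{-l}\|S\|_F$ and $L:=\lceil\log_4n\rceil$. For $0\le l<L$, let $\Pi_l$ be the spectral projector of $S$ for the eigenvalues with modulus in $(\sigma_l/2,\sigma_l]$. Let $\Pi_L$ be the projector for the remaining eigenvalues. Applying (1) to each $S\Pi_l/\sigma_l$, we obtain
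$$\mathbb EH[S\xi]\lesssim(L+1)\sum_l\sigma_l^2\operatorname{tr}(M\Pi_l).$$
Finally, $\sum_l\sigma_l^2\Pi_l\preceq4S^2+\|S\|_F^2I/n$. ■

We now remove one Gaussian factor at a time, in the manner of the iterated Khintchine inequalities of [HP93].

**Theorem 3.2** *For every polynomial map $w:\mathbb R^n\to\mathbb R^n$ of degree at most $k$,*
$$\mathbb E\,H[w(\xi)]\le C(d,k)(\ln n)^k\,\|M\|\;\mathbb E\|w(\xi)\|^2.\tag{2}$$
*Consequently, for every integer $q\ge1$,*
$$\big(\tfrac1n\mathbb E\operatorname{tr}H^{2q}\big)^{1/(2q)}\le C(d,q)(\ln n)^{qd}\,\|M\|.\tag{3}$$

**Proof**
By orthogonality of the Hermite expansion, we may assume that $w$ has pure Hermite degree $k\ge1$, the case $k=0$ being clear. Let $W$ be its coefficient tensor, viewed as a symmetric $k$-linear map. Then $\mathbb E\|w(\xi)\|^2=k!\|W\|_F^2$.

Write $\xi=(\xi_1+\dots+\xi_k)/\sqrt k$ with independent standard Gaussian vectors $\xi_i$. We have $w(\xi)=k^{k/2}\,\mathbb E(W(\xi_1,\dots,\xi_k)\mid\xi)$. By Jensen's inequality, it suffices to show that every $l$-linear map $U$ with $0\le l\le k$ satisfies
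$$\mathbb E\,H[U(\xi_1,\dots,\xi_l)]\lesssim(\ln n)^l\|M\|\,\|U\|_F^2 .$$

This is immediate for $l=0$. For $l\ge1$, condition on all $\xi_i$ with $i\ne l$, and put $A:=U(\xi_1,\dots,\xi_{l-1},\cdot)$. Since $P(\xi)$ is a convex polynomial in $\xi_l$, Lemma 3.1 applies. After taking expectations, it gives
$$\mathbb EH[A\xi_l]\lesssim\ln n\;\mathbb E\Big(\sum_jH[Ae_j]+\sum_jH[A^Te_j]+\sum_{i,j,p}H\big[A_{ij}e_p/\sqrt n\big]\Big).$$
Each bracketed vector on the right is an $(l-1)$-linear function of $\xi_1,\dots,\xi_{l-1}$. The squared Frobenius norms of these functions add up to $3\|U\|_F^2$. Induction on $l$ proves (2).

Apply (2) to $w=H^qe_j$ and sum over $j$. With $m_p:=\frac1n\mathbb E\operatorname{tr}H^p$, we get $m_{2q+1}\lesssim(\ln n)^{qd}\|M\|m_{2q}$. Hölder's inequality gives $m_{2q+1}\ge m_{2q}^{1+1/(2q)}$, and (3) follows. ■

**Corollary 3.3** *Fix $\delta>0$.*

(a) *With high probability, the average $\hat M$ of $k$ independent copies of $H$ satisfies $\|\hat M-M\|\le n^\delta k^{-1/2}\|M\|$.*

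(b) *For every $h$, $\operatorname{Var}\langle P'(\xi),h\rangle\lesssim n^\delta\|M\|^2\|h\|^2$.*

**Proof**
The Schatten norm $\|\cdot\|_{2q}$ has type 2 [TJ74]. With symmetrization and Kahane's inequality, this gives
$$\mathbb E\|\hat M-M\|_{2q}^{2q}\le C(q)k^{-q}\,\mathbb E\operatorname{tr}H^{2q}.$$
Now (a) follows from (3) and Markov's inequality with $q$ large. For (b), the Gaussian Poincaré inequality bounds the variance by $\mathbb E\|H\|^2\|h\|^2$, and we use (3) again. ■

## 4 Choosing the prox-function

### 4.1 Balancing a Gaussian with few Hessians

Let $P\ge0$ be a convex polynomial of degree at most $d$ with $P(0)=0$. For $\Sigma\succ0$, define
$$e(\Sigma):=\mathbb EP(\Sigma^{1/2}\xi),\qquad M(\Sigma):=\Sigma^{1/2}\,\mathbb EP''(\Sigma^{1/2}\xi)\,\Sigma^{1/2}.$$
We want to make $\|M(\Sigma)\|$ small without shrinking $\Sigma$ too much. This is a one-sided version of the $\ell$-position of [FT79], and it plays the role of the Lewis weights in [JLS22].

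A few samples reveal only the top of the spectrum of $M(\Sigma)$, and shrinking $\Sigma$ may create new large eigenvalues. We therefore proceed recursively.

Fix an integer $J>17/\delta$, and let $c_0$ be the constant of Lemma 9.2. Given $\Delta$ and $\Lambda$, set
$$b:=n^{3/J},\quad\ell:=3J^2,\quad C_0:=6/c_0,\quad\Lambda_j:=b^j\Lambda,\quad\mu_i:=\Delta n^{-i/J^2}.$$
The following procedure modifies $\Sigma$ in place.

**Algorithm 4.1** Balance$(j)$, for $0\le j\le J$.

> If $j=J$, return.
>
> **For** $i=1,\dots,\ell$, set $\theta_i:=C_0^{\,i-\ell}\Lambda_j/2$ and repeat:
>
> 1. Run Balance$(j+1)$.
> 2. Let $\hat M$ be the average of $\lceil b^5\rceil$ fresh samples of $\Sigma^{1/2}P''(\Sigma^{1/2}\xi)\Sigma^{1/2}$.
> 3. Let $\Pi$ be the spectral projector of $\hat M$ for $[\theta_i,\infty)$.
> 4. If $\operatorname{tr}(\hat M\Pi)\le\mu_i$, pass to the next $i$. Otherwise, set $\Sigma:=\Sigma^{1/2}(I-\frac34\Pi)\Sigma^{1/2}$.
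>
> **End** ■

**Proposition 4.1** *Assume that $e(\Sigma)\le\Delta$ and $\Delta/n^2\le\Lambda\le\Delta$. With high probability,* Balance$(0)$ *evaluates $O(n^\delta)$ Hessians and returns $\Sigma'\preceq\Sigma$ such that*
$$\|M(\Sigma')\|\le\Lambda,\qquad\|h\|_{\Sigma'}^2\le\|h\|_\Sigma^2+n^\delta\,\frac{\Delta+P(h)}\Lambda\quad\text{for all }h.\tag{4}$$

**Proof**
We use the potential
$$\Gamma_\lambda(\Sigma):=\sup_{0\prec\tilde\Sigma\preceq\Sigma}\Big\{e(\Sigma)-e(\tilde\Sigma)-\lambda\ln\frac{\det\Sigma}{\det\tilde\Sigma}\Big\}\in[0,\Delta].$$
Write $\tilde\Sigma=\Sigma^{1/2}A^2\Sigma^{1/2}$ with $0\prec A\preceq I$, and $M:=M(\Sigma)$. Convexity and integration by parts give $e(\Sigma)-e(\tilde\Sigma)\le\operatorname{tr}(M(I-A))$. The logarithm is at least $2\operatorname{tr}(I-A)$. Hence
$$\Gamma_\lambda(\Sigma)\le\operatorname{tr}(M-2\lambda I)_+ .\tag{5}$$

Consider an update with threshold $\theta\ge C_0\lambda$, and suppose that its estimate is *accurate*, meaning that $\|\hat M-M\|\le\theta/2$. Then $\operatorname{tr}(M\Pi)\ge\operatorname{tr}(\hat M\Pi)/2$ and $\operatorname{tr}\Pi\le\operatorname{tr}(\hat M\Pi)/\theta$. By Lemma 9.2, the update lowers $\Gamma_\lambda$ by at least
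$$c_0\operatorname{tr}(M\Pi)-\lambda\ln4\cdot\operatorname{tr}\Pi\ge\tfrac{c_0}4\operatorname{tr}(\hat M\Pi).\tag{6}$$

Assume that all estimates so far are accurate. We claim that Balance$(j)$ ends with $\|M\|\le\Lambda_j$. For $j=J$, Lemma 9.2 gives $\operatorname{tr}M\lesssim\Delta\le\Lambda_J/n$. For $j<J$, we have $\mu_\ell=\Delta/n^3<\theta_\ell$. The last projector is therefore zero, and $\|M\|\le3\theta_\ell/2$.

It follows that $\|M\|\le b\Lambda_j$ whenever Balance$(j)$ draws samples. By Corollary 3.3(a), the estimation error is then at most $\Lambda_j/\sqrt b\le\theta_1/2$ with high probability. So the next estimate is accurate as well.

We now count the updates. By (5) and Weyl's inequality, phase $i$ ends with $\Gamma_{\theta_i}\le\operatorname{tr}(\hat M\Pi)\le\mu_i$. The same bound holds initially for $i=0$, with $\theta_0:=\theta_1/C_0$. During phase $i$, every update has threshold at least $C_0\theta_{i-1}$, including the updates in recursive calls. By (6), none of them increases $\Gamma_{\theta_{i-1}}$, and Balance$(j)$ itself makes $O(\mu_{i-1}/\mu_i)=O(n^{1/J^2})$ updates. The whole recursion thus forms $O(n^{1/J})$ estimates from $O(n^{16/J})$ Hessians. A union bound covers all these estimates.

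Finally, $\Pi\preceq\hat M/\theta_i$ and $\theta_i\gtrsim\Lambda$. Each update therefore increases $\|h\|_\Sigma^2$ by at most $O(1/\Lambda)$ times the average of $P''(z)[h]$ over its sample points $z$. By hypercontractivity, all sample points satisfy $P(z)\le b\Delta$ with high probability. Lemma 9.1(b) then gives $P''(z)[h]\lesssim b\Delta+P(h)$. Summing over the updates proves (4). ■

We always apply this proposition to $P(h):=\sum_{i=1}^dD_x(ih)$, which is within constant factors of $D_x(h)$. We say that $\Sigma$ is *$\Lambda$-balanced at $x$* if $\|M(\Sigma)\|\le\Lambda$ for this $P$. The procedure is interrupted if it exceeds its budget.

### 4.2 Reduction to halving the error

Replace $f$ by $f+\frac\epsilon2\|\cdot\|^2$. It suffices to minimize this strongly convex polynomial within $\epsilon/2$. We denote its minimizer by $x^*$, and we set $\rho^2:=n^{1+3\delta}$.

Our methods work in stages. A stage starts from a triple $(x,\Delta,\Sigma)$ such that
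$$f(x)-f^*\le\Delta,\qquad\mathbb ED_x(\Sigma^{1/2}\xi)\le\Delta,\qquad\operatorname{diam}_\Sigma\{y:f(y)\le f(x)\}\le\rho,\tag{7}$$
where the diameter is measured in $\|\cdot\|_\Sigma$. Initially, we can take $x=0$, $\Sigma=8I/(n\epsilon)$, and $\Delta=C(d)\epsilon^{-d/2}$. Indeed, the initial level set lies in the ball of radius $\sqrt{2/\epsilon}$, and $D_0(h)\lesssim1+\|h\|^d$ by Lemma 9.1.

The stage first applies Proposition 4.1 with $\Lambda=\Delta n^{-1-\delta}$. Any difference $h$ of two points of the level set has $D_x(h)\lesssim\Delta$. By (4), the new squared diameter is at most $\rho^2+O(n^{1+2\delta})\le2\rho^2$. We change variables so that $\Sigma'=I$, and obtain:
$$f(x)-f^*\le\Delta,\quad\operatorname{diam}\{y:f(y)\le f(x)\}\le\sqrt2\rho,\quad I\text{ is }\Delta n^{-1-\delta}\text{-balanced at }x.\tag{8}$$
By Lemmas 9.2 and 9.1(b, c),
$$\mathbb ED_x(\xi)\le n^{-\delta}\Delta,\qquad\mathbb ED_y(\xi)\lesssim\Delta\quad\text{whenever }f(y)\le f(x).\tag{9}$$

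Suppose that we then find $x^+$ with $f(x^+)\le\min\{f(x),f^*+\Delta/2\}$. For $t\ge1$, convexity and Lemma 9.1 give
$$\mathbb ED_{x^+}(\sqrt2\xi)\le t^{-1}\,\mathbb ED_{x^+}(\sqrt2t\xi)\lesssim t^{-1}(1+t^dn^{-\delta})\Delta.$$
If $t$ is a large constant and $n$ is large, the left-hand side is at most $\Delta/2$. Hence $(x^+,\Delta/2,2I)$ satisfies (7), and $O(\ln(1/\epsilon))$ stages suffice.

It remains to find $x^+$ under (8). We do so in three ways.

## 5 An estimate sequence scheme with few Hessians

Once (8) holds, we can dispense with Hessians. The scheme below uses searches in small subspaces, as in [NY83, NGGD21]. Its prox-function grows along differences of gradients, as in Shor's space dilation [Sho85]. A related amortization of rank-one corrections appears in [KOS25].

Let $L:=\lceil1/\delta\rceil$, $b:=\lceil n^{(\gamma+3\delta)/L}\rceil$, $N:=b^L$, and $\tau:=\Delta/N$.

**Algorithm 5.1**

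> **Assumption:** (8) holds.
>
> Set $y_0:=v_0:=x$ and $G_0:=I/\rho^2$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Set $g_k:=f'(y_k)$, and stop if $g_k=0$.
> 2. Find a negative multiple $h_k$ of $G_k^{-1}g_k$ with $D_{y_k}(h_k)=\tau$.
> 3. Set $p_k:=f'(y_k+h_k)-g_k$, $G_{k+1}:=G_k+p_kp_k^T/\Delta^2$, and $a_k:=\Delta/(2G_k^{-1}[g_k])$.
> 4. Let $v_{k+1}$ minimize $\phi_{k+1}(z):=\frac12G_{k+1}[z-x]+\sum_{i\le k}a_i\big(f(y_i)+\langle g_i,z-y_i\rangle\big)$.
> 5. Let $y_{k+1}$ minimize $f$ on the affine hull of $y_k+h_k$, $v_{k+1}$, and the points $y_{b^j\lfloor k/b^j\rfloor}$, $0\le j\le L$.
>
> **End** ■

Each iteration costs $O(1)$ oracle calls. The affine hull contains $y_k$, so the decreases $\eta_k:=f(y_k)-f(y_{k+1})$ are nonnegative, and they add up to at most $\Delta$. The older points in the hull prevent the path from meeting large curvature in many different directions.

**Lemma 5.1** *Let $s:=(n/N)^{1/d}$. If $\sum_{k<N}u_ku_k^T\preceq I$, then $\sum_{k<N}D_{y_k}(su_k)\lesssim b\Delta$.*

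**Proof**
For $0\le j\le L$, cut $\{0,\dots,N-1\}$ into consecutive blocks of length $b^j$. For a block $A$, put
$$y_A:=y_{\min A},\qquad\eta_A:=\sum_{k\in A}\eta_k,\qquad z_A:=s\sum_{k\in A}\zeta_ku_k,$$
where the $\zeta_k$ are independent standard Gaussian numbers. Let $S_j$ be the sum of $\mathbb ED_{y_A}(z_A)$ over the blocks of length $b^j$.

Let $A'$ be one of the $b$ children of $A$. Either $y_{A'}=y_A$, or $y_{A'}$ minimizes $f$ on an affine space containing $y_A$. So $f$ varies by at most $\eta_A$ on $[y_A,y_{A'}]$. Lemma 9.1(b, c, e) gives
$$\sum_{A'}\mathbb ED_{y_{A'}}(z_{A'})\lesssim b\eta_A+\sum_{A'}\mathbb ED_{y_A}(z_{A'})\lesssim b\eta_A+\mathbb ED_{y_A}(z_A).$$
Thus $S_{j-1}\lesssim b\Delta+S_j$. As $L$ is constant, $S_0\lesssim b\Delta+S_L$.

Let $\Pi$ project onto the span of the $u_k$. For the single block $A$ of length $N$, the covariance of $z_A$ is at most $I-\Pi+s^2\Pi$. Lemma 9.2 for $P=D_x$, together with (8) and (9), yields
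$$S_L\le\psi(s)\lesssim\Delta+s^dN\Delta/n=2\Delta.$$
Finally, the sum in the statement is $O(S_0)$ by Lemma 9.1(d). ■

**Proposition 5.2** *Algorithm 5.1 either stops at $x^*$ or ends with $f(y_N)-f^*\le\Delta/2$.*

**Proof**
Put $\phi_0(z):=G_0[z-x]/2$. Since $G_{k+1}\succeq G_k$ and $\langle g_k,v_k-y_k\rangle=0$,
$$\min\phi_{k+1}\ge\min\phi_k+a_kf(y_k)-\tfrac12a_k^2G_k^{-1}[g_k]=\min\phi_k+a_k\big(f(y_k)-\Delta/4\big).$$
Comparing with $\phi_N(x^*)$, we get
$$f(y_N)-f^*\le\frac\Delta4+\frac{G_N[x^*-x]}{2\sum_ka_k}.\tag{10}$$

Let $h:=x^*-x$. Lemma 9.1 gives $D_{y_k}(h)\lesssim\Delta$, and then
$$|\langle p_k,h\rangle|/\sqrt N\lesssim\tau+D_{y_k}(h/\sqrt N)\lesssim\tau.$$
Hence $G_N[h]\le2+\sum_k\langle p_k,h\rangle^2/\Delta^2\lesssim1$.

For the denominator, write $|p|_k:=G_k^{-1}[p]^{1/2}$. We have $-\langle g_k,h_k\rangle\le\tau+\eta_k$ and $\langle p_k,h_k\rangle\ge\tau$. Since $h_k$ is parallel to $G_k^{-1}g_k$, the Cauchy–Schwarz inequality yields
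$$|g_k|_k\le(1+\eta_k/\tau)\,|p_k|_k.$$

Set $u_k:=G_k^{-1}p_k\big/\big(\rho\sqrt{\Delta^2+|p_k|_k^2}\big)$. The Sherman–Morrison formula reads $G_k^{-1}-G_{k+1}^{-1}=\rho^2u_ku_k^T$, so $\sum_ku_ku_k^T\preceq I$. By Lemma 9.1(b),
$$|p_k|_k-\Delta\le\rho\langle p_k,u_k\rangle\lesssim\frac\rho s\big(\tau+D_{y_k}(su_k)\big).$$
Lemma 5.1 now gives $\sum_k|p_k|_k\lesssim\Delta(N+\rho b/s)$.

For at least half of the indices, we therefore have both $\eta_k\le4\tau$ and $|p_k|_k\lesssim\Delta(1+\rho b/(sN))$. Consequently,
$$\Delta\sum_ka_k\gtrsim\min\Big\{N,\frac{N^3s^2}{\rho^2b^2}\Big\}.$$
Here $N^3s^2=N^{3-2/d}n^{2/d}\ge n^{1+7\delta}$, while $\rho^2b^2\lesssim n^{1+5\delta}$. For large $n$, the last term of (10) is at most $\Delta/4$. ■

This proves item 1 of Theorem 2.1.

## 6 Larger batches and approximate models

### 6.1 Learning a polynomial in the uniform norm

With far fewer than $n^{d-1}$ gradients, we cannot recover the coefficients of $f$. Corollary 3.3(b) still allows us to approximate each Taylor term uniformly. We use medians of means [NY83, LM19].

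**Lemma 6.1** *Let $\Sigma$ be $\Lambda$-balanced at $y$, let $P_2,\dots,P_d$ be the homogeneous parts of $D_y$, and let $K\ge n$. From $O(K)$ simultaneous oracle calls, one can construct a convex polynomial $\hat P_2+\dots+\hat P_d$, with $\hat P_j$ homogeneous of degree $j$, such that with high probability*
$$|\hat P_j(h)-P_j(h)|\le n^\delta\Lambda\sqrt{n/K}\,\|h\|_\Sigma^j\quad\text{for all }h\text{ and }j.$$

**Proof**
We may assume that $\Sigma=I$. For $1\le i\le d$, the convex polynomial $h\mapsto D_y(ih)$ has gradient $\sum_ji^jP_j'(h)$, and its mean Hessian has norm at most $\Lambda$. Inverting a Vandermonde system, we obtain every $P_j'(\xi)$ from $O(1)$ calls. By Corollary 3.3(b), $\operatorname{Var}\langle P_j'(\xi),h\rangle\lesssim n^\delta\Lambda^2$ for unit vectors $h$.

Let $\xi'$ be an independent copy of $\xi$, and let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$. For a unit vector $h$, define
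$$X_j(h):=\langle P_j'(\xi)-P_j'(\xi'),h\rangle\,\mathrm{He}_{j-1}(\langle\xi,h\rangle)/j!.$$
Integration by parts gives $\mathbb EX_j(h)=P_j(h)$. The Cauchy–Schwarz inequality and hypercontractivity give $\mathbb EX_j(h)^2\lesssim n^\delta\Lambda^2$.

By polarization, a form of degree at most $d$ that is bounded by $1$ on the unit sphere is $C(d)$-Lipschitz there. So there is a net of $e^{O(n)}$ unit vectors on which every such form attains at least half of its maximal modulus.

Draw $Cn$ groups of $\lceil K/n\rceil$ pairs $(\xi,\xi')$, with $C$ large. For each $j$ and each $h$ in the net, take the median of the group means of $X_j(h)$. By Chebyshev's and Hoeffding's inequalities, all these medians are within $O(n^{\delta/2}\Lambda\sqrt{n/K})$ of $P_j(h)$ with probability at least $1-e^{-n}$.

Return any convex polynomial $\hat P_2+\dots+\hat P_d$ whose parts match the medians within this tolerance. One exists, namely $D_y$. The property of the net, applied to $\hat P_j-P_j$, concludes the proof. ■

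### 6.2 The outer scheme

We use a variant of acceleration with a ball oracle [MS13, CJJ+20]. Assume (8), fix $0<r\le\rho$, and set
$$T:=\lceil(\rho/r)^{2/3}\rceil,\qquad\tau:=\Delta/T.$$
A *local step* receives two points $y$ and $v$ with $f(y)\le f(x)$. It returns a point $y^+$ with $f(y^+)\le f(y)$ and a vector $g$. We require that either $f(y^+)\le f(y)-\tau$, or
$$\|g\|\le(d+1)\tau/r\quad\text{and}\quad\langle g,v-x^*\rangle\ge f(y^+)-f^*-\Delta/4.\tag{11}$$

**Algorithm 6.1**

> Set $y:=v:=x$ and $a:=\Delta r^2/(4(d+1)^2\tau^2)$.
>
> **For** $33(d+1)^2T$ iterations:
>
> 1. Perform a local step from $(y,v)$.
> 2. If $f(y^+)>f(y)-\tau$, set $v:=v-ag$.
> 3. Set $y:=y^+$.
>
> **End** ■

**Lemma 6.2** *Algorithm 6.1 ends with $f(y)-f^*\le\Delta/2$.*

**Proof**
Otherwise, the error exceeds $\Delta/2$ throughout. By (11), each update of $v$ then lowers $\|v-x^*\|^2$ by at least $a\Delta/4=T^2r^2/(16(d+1)^2)$. Since $\|x-x^*\|^2\le2T^3r^2$, there are at most $32(d+1)^2T$ such updates. Each of the other iterations lowers $f$ by $\tau$, so there are at most $T$ of them. The total is less than the number of iterations, a contradiction. ■

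### 6.3 Local steps from a local model

Let $n^2\le B\le n^{d-1}$, and define $r\in[1,\sqrt n]$ by $B=n^2r^{2d-6}$. Then
$$T\lesssim n^\delta(n^{d-1}/B)^{1/(3d-9)}.$$
Item 2 of Theorem 2.1 follows from the next proposition and a union bound.

**Proposition 6.3** *For this $r$, a local step can be performed in $n^{O(\delta)}$ rounds with high probability.*

**Proof**
Let $u$ be a multiple of $v-y$ with $D_y(u)=\Delta$, or $u=0$ if $v=y$. By (9), the covariance $\Sigma:=I+uu^T$ satisfies $\mathbb ED_y(\Sigma^{1/2}\xi)\lesssim\Delta$. Proposition 4.1 produces a matrix $\Sigma'$ that is $(\Delta/r^2)$-balanced at $y$. Define
$$Z_s:=\mathbb Ru+\{h:\|h\|\le s\},\qquad E:=\{z:\|z\|_{\Sigma'}\le n^\delta r\}.$$

We first check that
$$z\in Z_{3r}\ \text{ and }\ f(y+z)\le f^*+2\Delta\quad\Longrightarrow\quad z\in\operatorname{int}E.\tag{12}$$
Write $z=tu+h$ with $\|h\|\le3r$, taking $t=0$ if $u=0$. Lemma 9.1(c, d) and (9) give $D_y(z)\lesssim\Delta$ and $D_y(h/r)\lesssim\Delta$. Hence $D_y(|t|u/r)\lesssim\Delta$, which forces $|t|\lesssim r$ by convexity. Thus $\|z\|_\Sigma\le|t|+\|h\|\lesssim r$. Now (4) gives $\|z\|_{\Sigma'}^2\lesssim n^\delta r^2$, which proves (12).

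Apply Lemma 6.1 with $K:=n^{(2d+6)\delta}B$, and add the exact affine part of $f$ at $y$. We obtain a convex polynomial $F$ such that, on $E$,
$$|F(z)-f(y+z)|\lesssim n^{(d+1)\delta}\Delta r^{d-2}\sqrt{n/K}=n^{-2\delta}\Delta r/\sqrt n.$$
For large $n$, this error is at most $\eta:=\Delta r/(8\rho)$. Note that $\eta\le\tau$.

Let $p$ minimize $F$ on $E\cap Z_r$. Set $g:=F'(p)$, and let $y^+$ be the better of $y$ and $y+p$. Since $f(y+p)\le f(y)+2\eta$, the point $p$ is interior to $E$ by (12). It therefore minimizes $F$ on all of $Z_r$, and the optimality conditions give
$$\langle g,u\rangle=0,\qquad r\|g\|=-\langle g,p\rangle\le F(0)-F(p).$$
If $f(y^+)>f(y)-\tau$, we deduce $r\|g\|\le\tau+2\eta$. This gives the first part of (11).

Put $\alpha:=r/\rho$ and $z:=(1-\alpha)p+\alpha(x^*-y)$. By (8) and (12), $z\in E$. Convexity of $F$ and $f$ yields
$$f(y+p)-\eta+\alpha\langle g,x^*-y-p\rangle\le F(z)\le(1-\alpha)f(y+p)+\alpha f^*+\eta.$$
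Since $\langle g,p\rangle\le0$, $\langle g,v-y\rangle=0$, and $2\eta/\alpha=\Delta/4$, the second part of (11) follows. ■

### 6.4 Local steps from the leading form

The leading form $P_d$ is the same at every point, so we can learn it once per stage. When $n^{d-3}\le B\le n^{d-1}$, all the other differentials of even order can be computed exactly in $O(1)$ rounds. Set
$$T:=\big\lceil(\rho^{2d}/(nB))^{1/(3d-1)}\big\rceil,\qquad r:=\rho T^{-3/2},\qquad\omega(h):=\tau(\|h\|/r)^d.$$
We apply Lemma 6.1 at $x$ with $K:=BT$, which takes $O(T)$ rounds. By (8) and the choice of $T$, with high probability
$$|\hat P_d(h)-P_d(h)|\le\frac{\Delta\|h\|^d}{\sqrt{nBT}}\le\omega(h)\quad\text{for all }h.\tag{13}$$
Item 3 of Theorem 2.1 follows from the next proposition. Its proof combines iterative refinement [AKPS19] with the segment search of [Nes21b].

**Proposition 6.4** *Under (13), each local step of Algorithm 6.1 can be performed in $O(\ln^2n)$ rounds.*

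**Proof**
For $w\in[y,v]$, let $F_w(z):=f(z)+\omega(z-w)$. We first minimize $F_w$ at a linear rate.

At a point $z$, let $D$ be the first-order Taylor remainder of $F_w$, and put $D^e(h):=(D(h)+D(-h))/2$. In $O(1)$ rounds, we know every term of $D^e$ except its leading form $P_d+\omega$. Replace that form by $\hat P_d+2\omega$, and call the result $m$. By (13), $D^e\le m\le D^e+2\omega$. Since $P_d\ge0$, Lemma 9.1(a) gives
$$D(h)\le2m(h),\qquad2m(\alpha h)\le C\alpha^2D(h)\quad(0\le\alpha\le1),$$
for a constant $C\ge1$.

Move to $z+h$, where $h$ minimizes $\langle F_w'(z),h\rangle+2m(h)$. Comparing $h$ with $(\arg\min F_w-z)/C$ shows that the error is multiplied by at most $1-1/C$.

All the quantities involved are polynomially bounded. Indeed, $f(z)-f^*\lesssim\Delta(1+\|z-x\|^d)$ by (8), (9), and Lemma 9.1. Moreover, $y$ and $v$ are within $n^{O(1)}$ of $x$, by (8) and (11). If we start from $z=w$, the iterates satisfy $\omega(z-w)\le f(w)-f^*$, so they also stay within $n^{O(1)}$ of $x$. On such balls, the first two differentials of $f$ and $\omega$ are bounded by $n^{O(1)}\Delta$.

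Therefore, for any fixed $c$, we can evaluate the convex function $w\mapsto\min F_w$ within $n^{-c}\Delta$ in $O(\ln n)$ rounds. We run $O(\ln n)$ steps of ternary search on $[y,v]$. By convexity, a wrong comparison increases the minimum over the remaining interval by at most $2n^{-c}\Delta$. We obtain a pair $(w,z)$ that minimizes $F_w(z)$ up to $\Delta$ times any prescribed negative power of $n$.

As the second differentials are polynomially bounded, the optimality conditions hold up to any prescribed negative power of $n$ as well. With $g:=f'(z)$ and $h:=w-z$, we can thus ensure
$$\|g-\omega'(h)\|\le\tau/r,\qquad\langle g,w'-z\rangle\ge\langle\omega'(h),h\rangle-\tau/4=d\,\omega(h)-\tau/4\quad\text{for }w'\in\{y,v\}.$$

Let $y^+$ be the better of $y$ and $z$. The case $w'=v$ and convexity give the second part of (11). The case $w'=y$ gives $f(y)\ge f(z)+d\,\omega(h)-\tau/4$. If $f(y^+)>f(y)-\tau$, then $\omega(h)\le\tau$. Hence $\|h\|\le r$ and $\|g\|\le(d+1)\tau/r$. ■

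## 7 A lower bound for every batch size

We hide the chain function of [ASS19, Nes21a] in a Gaussian polynomial. Gaussian perturbations have been used to handle exact oracles in [SER18, ZWZ+26, Dor26]. For large batches, we need a bound on the information in $K$ gradients that is linear in $K$, even when the query points are nearly dependent.

**Lemma 7.1** *Let $x_1,\dots,x_K\in\mathbb R^n$. Let $\mathcal L$ be the span of the symmetrizations of $x_s^{\otimes(d-1)}\otimes e$, for $s\le K$ and $e\in\mathbb R^n$. Then $\mathbb E\|\Pi_{\mathcal L}\,\xi^{\otimes d}\|_F^2\lesssim nK$.*

**Proof**
Let $\operatorname{tr}_j$ contract the first $j$ indices of a tensor with the next $j$. For a symmetric tensor $E$, the Hermite expansion gives
$$\mathbb E\langle E,\xi^{\otimes d}\rangle^2\lesssim\sum_{0\le j\le d/2}\|\operatorname{tr}_jE\|_F^2.$$
It suffices to bound the squared Hilbert–Schmidt norm of each $\operatorname{tr}_j$ on $\mathcal L$.

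Define $\mathcal L_j$ as $\mathcal L$, with $d-j$ in place of $d$. Contracting an element of $\mathcal L$ with $j$ vectors gives an element of $\mathcal L_j$. Thus $\mathcal L\subseteq(\mathbb R^n)^{\otimes j}\otimes\mathcal L_j$. Let $(E_a)$ be an orthonormal basis of $\mathcal L_j$. On this larger space, the squared Hilbert–Schmidt norm equals
$$\sum_a\sum_{i_1,\dots,i_j}\|\operatorname{tr}_j(e_{i_1}\otimes\dots\otimes e_{i_j}\otimes E_a)\|_F^2=\sum_a\|E_a\|_F^2=\dim\mathcal L_j\le nK.$$
■

**Proof of Theorem 2.2**
For small $c$, the hypothesis forces $n$ to be large and $T^3\le n^{1-2/d}$. Put $k:=4(T+1)$, and define $\eta$ by
$$(d+1)\eta(2k^{3/2})^d=(T+1)/2.$$
Thus $\eta$ is of order $T^{1-3d/2}$.

Draw independent vectors $a_1,\dots,a_{k+1}$ with law $N(0,I/n)$, and set $b_i:=a_i-a_{i+1}$. Independently, draw a standard Gaussian element $G$ of the space of symmetric $d$-tensors. By the usual net arguments, there is a constant $C_1=C_1(d)$ for which the following event $\mathcal E$ has probability at least $0.99$: the matrix $(a_1,\dots,a_{k+1})$ has singular values in $[1/2,2]$, and the multilinear operator norm of $G$ is at most $C_1\sqrt n$.

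With $\sigma:=\eta/(C_1\sqrt n)$, define
$$Y:=\frac1d\sum_{i=1}^kb_i^{\otimes d}+\sigma G,\qquad f(x):=\langle Y,x^{\otimes d}\rangle+d\eta\|x\|^d-\langle a_1,x\rangle.$$
On $\mathcal E$, the function $\sigma\langle G,x^{\otimes d}\rangle+d\eta\|x\|^d$ is convex, and it lies between $\eta\|x\|^d$ and $(d+1)\eta\|x\|^d$. In particular, $f$ is convex.

*The error.* Assume $\mathcal E$. There is a point $\bar x$ with $\langle a_i,\bar x\rangle=k+1-i$ for all $i$ and $\|\bar x\|\le2k^{3/2}$. Hence
$$f^*\le k/d-k+(T+1)/2\le-\tfrac52(T+1).$$
Suppose that $\hat x$ satisfies
$$|\langle a_{T+2},\hat x\rangle|\le10\|\hat x\|/\sqrt n.\tag{14}$$
We have $a_1=b_1+\dots+b_{T+1}+a_{T+2}$, and $t^d/d-t\ge-1$ for all $t$. Since $\eta(\sqrt n/10)^d\ge1$, we get
$$f(\hat x)\ge-(T+1)-10\|\hat x\|/\sqrt n+\eta\|\hat x\|^d\ge-(T+2).$$
Thus (14) implies $f(\hat x)-f^*\ge2$.

*An ideal experiment.* Let $\mathcal L^t$ be the space of Lemma 7.1 for the queries of the first $t$ rounds. Let $\Pi_t$ project onto the orthogonal complement of $\mathcal L^{t-1}$ in $\mathcal L^t$. We give the method $a_1$ at the start and $\Pi_tY$ in round $t$. These data determine all oracle answers. Given the $a_i$ and the past, $\Pi_tG$ is a standard Gaussian element of the range of $\Pi_t$.

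Put $X_i:=(b_i^{\otimes d}-\mathbb Eb_i^{\otimes d})/d$. In the ideal experiment, the answer of round $t$ is replaced by $\Pi_t(Y-\sum_{i>t}X_i)$. We extend the method measurably to all possible answers.

In this experiment, $\mathcal L^t$ is independent of $a_{t+1},\dots,a_{k+1}$, and the output is independent of $a_{T+2}$. By Chebyshev's inequality, the output satisfies (14) with probability at least $0.99$.

*Comparison.* Consider the joint law of the $a_i$, the random seed, and the answers. By the chain rule, the Kullback–Leibler divergence of the ideal law from the real one is
$$\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E\Big\|\Pi_t\sum_{i>t}X_i\Big\|_F^2,$$
where expectations are taken in the ideal experiment.

The $X_i$ with $i>t$ are centered and independent of $\Pi_t$. Moreover, $X_i$ and $X_j$ are independent when $|i-j|\ge2$. By Lemma 7.1, the divergence is therefore at most
$$\frac3{2\sigma^2}\sum_{i=1}^k\mathbb E\big\|\Pi_{\mathcal L^{\min(i-1,T)}}X_i\big\|_F^2\lesssim\frac{k\cdot nBT\cdot n^{-d}}{\sigma^2}\lesssim\frac{BT^{3d}}{n^{d-2}}.$$
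For small $c$, Pinsker's inequality bounds the total variation distance by $0.1$. In the real experiment, $\mathcal E$ and (14) thus hold together with probability greater than $3/4$. By averaging, some fixed instance in $\mathcal E$ causes an error of at least $2$ with probability at least $3/4$.

*Normalization.* On $\mathcal E$, the minimizer has norm at most $R:=(2/\eta)^{1/(d-1)}$. On that ball, $|f|\lesssim kR^d\lesssim T^{2d+1}$, so $|f|\le n^d$. Hence $x\mapsto n^{-d}f(Rx)$ belongs to $\mathcal P(n,d)$, and its oracle is equivalent to that of $f$. ■

## 8 Conclusions and outlook

For unconstrained convex polynomials of fixed even degree and exact oracles, we have located the optimal exponent of the number of rounds within $2/(3d)$, for all batch sizes between $n$ and $n^{d-1}$. After rescaling, the upper bounds apply with $d=m+1$ to the unconstrained subproblem of [Bae09], for odd $m\ge3$ and a regularization that makes it convex.

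We have not determined the exact exponent. For quartics and $B=n$, it lies between $1/12$ and $2/11$. We conjecture that the exponent $1/(3d-1)$ in item 3 of Theorem 2.1 is attainable and optimal for all $n\le B\le n^{d-1}$.

The method of Sections 4 and 5 needs only linear algebra and polynomial problems in a bounded number of variables. The methods of Section 6 use nets of exponential size, and we do not know whether their round counts can be reached in polynomial time. Constraints, and the non-polynomial models that arise for even $m$, are not treated here.

## 9 Appendix: useful technical results

We use Gaussian hypercontractivity in the following form [Jan97]: a polynomial $R$ of degree at most $k$ satisfies $(\mathbb E|R(\xi)|^q)^{1/q}\le C(k,q)\,\mathbb E|R(\xi)|$ in every dimension. We also use the fact that the coefficients of a univariate polynomial of degree at most $d$ are bounded by $C(d)$ times its maximal modulus on $[0,1]$. The case $j=2$ of (a) below appears in [ACZ24], and the proof of (e) adapts the symmetrization argument of [NS94].

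**Lemma 9.1** *Let $f$ be a convex polynomial of degree at most $d$, and let $P_j$ be the homogeneous parts of $D_x$. The following hold with constants that depend only on $d$.*

(a) *$|P_j(h)|\lesssim D_x(h)$, $\;D_x(th)\lesssim(t^2+t^d)D_x(h)$ for all real $t$, and $D_x(h+h')\lesssim D_x(h)+D_x(h')$.*

(b) *$|\langle f'(x+z)-f'(x),h\rangle|+D_{x+z}(h)+f''(x+z)[h]\lesssim D_x(z)+D_x(h)$.*

(c) *If $f$ varies by at most $\Delta$ on $[x,y]$, then $D_x(y-x)\lesssim\Delta$.*

(d) *$\mathbb Ef(x+\Sigma^{1/2}\xi)$ is nondecreasing in $\Sigma\succeq0$. If $hh^T\preceq\Sigma$, then $D_x(h)\lesssim\mathbb ED_x(\Sigma^{1/2}\xi)$.*

(e) *For any finite family of independent centered Gaussian vectors $z_i$, we have $\sum_i\mathbb ED_x(z_i)\lesssim\mathbb ED_x(\sum_iz_i)$.*

**Proof**
(a) On $[0,1]$, the polynomial $t\mapsto D_x(th)$ lies between $0$ and $D_x(h)$. This bounds its coefficients and gives the first two claims. The third follows from $2D_x(h+h')\le D_x(2h)+D_x(2h')$.

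(b) With $p:=f'(x+z)-f'(x)$, we have
$$D_x(z\pm h)=D_x(z)\pm\langle p,h\rangle+D_{x+z}(\pm h).$$
All remainders are nonnegative, so (a) bounds $|\langle p,h\rangle|$ and then $D_{x+z}(h)$. Applying (a) at $x+z$ bounds the Hessian.

(c) The coefficients of $t\mapsto f(x+t(y-x))-f(x)$ are $O(\Delta)$.

(d) The first claim is Jensen's inequality, since increasing $\Sigma$ adds an independent centered vector. For the second, compare $\Sigma$ with $hh^T$ and use $D_x(th)\ge D_x(h)$ for $t\ge1$.

(e) Let $\chi_i$ be independent Bernoulli variables of mean $t$, and put $\varphi(t):=\mathbb ED_x(\sum_i\chi_iz_i)$. Every monomial involves at most $d$ of the $\chi_i$, so $\varphi$ is a polynomial of degree at most $d$. By (d), $0\le\varphi\le\varphi(1)$ on $[0,1]$. Hence $\sum_i\mathbb ED_x(z_i)=\varphi'(0)\lesssim\varphi(1)$. ■

**Lemma 9.2** *Let $P$ be a convex polynomial of degree at most $d$, let $M:=\mathbb EP''(\xi)$, and let $\Pi$ be an orthogonal projector. Put $\psi(t):=\mathbb EP((I-\Pi)\xi+t\Pi\xi)$ and $\mu:=\operatorname{tr}(M\Pi)$. There is a constant $c_0=c_0(d)\in(0,1)$ such that*
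$$c_0\mu\le\psi(1)-\psi(1/2)\le\psi(1)-\psi(0)\le\mu,\qquad0\le\psi(t)-\psi(0)\lesssim(t^2+t^d)\mu.$$

**Proof**
The polynomial $\psi$ is even and convex, and $\psi'(1)=\mu$ by integration by parts. Convexity and the bound on the coefficients give
$$\psi(1)-\psi(0)\le\psi'(1)\lesssim\psi(1)-\psi(0)\le2\big(\psi(1)-\psi(1/2)\big).$$
The last claim is Lemma 9.1(a) applied to $\psi$ at $0$. ■
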